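# Adaptive pre-averaging under microstructure noise: A short proof of the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the stable central limit theorem of Jacod and Mykland for the adaptive pre-averaging estimator of integrated volatility, including the consistency of their variance estimator. The setting is a regularly sampled continuous Itô process with càdlàg coefficients. The noise is conditionally independent and centered, with càdlàg variance and locally bounded eighth moment, and both the volatility and the noise variance are locally bounded away from zero. The proof reduces the estimation error to a sum of orthonormal products, and uses no earlier limit theorem for pre-averaging. It also dispenses with the original moment condition on the increments of the volatility and of the noise variance, and allows a wider range of block lengths.

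*Keywords:* Adaptive estimation; Integrated volatility; Martingale differences; Microstructure noise; Pre-averaging; Quadratic form; Stable convergence

## 1. Introduction

We study the estimation of $C_T=\int_0^T\sigma_s^2\,ds$ for a process

$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s, \tag{1.1}$$

from noisy observations at the multiples of $\Delta_n$ in a fixed interval $[0,T]$, as $\Delta_n\to0$.

The best rate in this problem is $\Delta_n^{1/4}$, and lower bounds for the variance in Gaussian submodels are given in [3,13]. Pre-averaging [6,11] attains this rate. Jacod and Mykland [7] made the method adaptive by cutting $[0,T]$ into shrinking blocks and choosing the averaging window in each block from the data of the preceding one. Their Theorem 4.1 is a feasible stable central limit theorem. For the triangular weight function, its variance is about 1.07 times the conjectured lower bound.

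The only proof of that theorem known to us is the original one, which is a series of modifications to the long proof in [6]. Each block is cut again into alternating big and small sub-blocks, whose conditional moments are expanded. One then lets $n$, and afterwards the ratio of the two sub-block lengths, tend to infinity. The preliminary estimators require a second pass through [6], and the variance estimator is handled by reference to that paper.

Our purpose is to give a direct proof. It rests on three observations.

- The blocks of the estimator can themselves serve as martingale increments, so no sub-blocks and no second limit are needed.
- Listed alternately, the standardized Brownian increments and noise variables are martingale differences $e_p$ with conditional variance one. The products $e_pe_q$, $p<q$, are therefore orthonormal, whatever the law of the noise. The error on a block is essentially a linear combination of these products, and its variance is a sum of squared coefficients.
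- Outside a bounded number of blocks, these products are exactly orthogonal to any fixed test variable from a suitable class. This gives stable convergence in a few lines.

The same one-block estimate also controls the preliminary estimators. Beyond basic facts on stable convergence, we use only the Burkholder–Davis–Gundy inequality and Girsanov's theorem.

Several ingredients come from earlier work. Koike [8] approximates the pre-averaging error by a martingale, for a non-random window, and then applies Jacod's stable limit theorem [5]. Freezing the coefficients on shrinking blocks is used in [1,10,12]. Of these, [1] is closest to our problem: it treats an adaptive spectral estimator under independent noise. Block-wise tuning of other estimators, with a fixed number of blocks, is studied in [2]. Removing the drift by a change of measure is as in [10]. Our last step uses McLeish's product [9], in the manner of [4, Lemma 3.1], with test variables modeled on those of [5,6].

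Section 2 gives the assumptions and notation. Section 3 recalls the estimator and states the theorem, and Section 4 concludes. The complete proof is in the Appendix.

## 2. Assumptions, and notation for pre-averaging

### 2.1. Setting

The model is that of [6,7]. The process (1.1) lives on a filtered space $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),\mathbb P^{(0)})$, on which $W$ is a Brownian motion. We put $c_t=\sigma_t^2$ and $C_t=\int_0^tc_s\,ds$.

For each $t$, let $Q_t$ be a transition probability from $(\Omega^{(0)},\mathcal F^{(0)}_t)$ into $\mathbb R$ with $\int y\,Q_t(dy)=0$. Let $\Omega=\Omega^{(0)}\times\mathbb R^{[0,\infty)}$ carry the product $\sigma$-field $\mathcal F$, and let $Y$ be the canonical process of the second factor. The probability $\mathbb P$ extends $\mathbb P^{(0)}$ so that, given $\mathcal F^{(0)}$, the $Y_t$ are independent with laws $Q_t$. We observe $Z=X+Y$ at the times $i\Delta_n$, $0\le i\le N_n=[T/\Delta_n]$.

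**Assumption (H).** $b$ and $\sigma$ are adapted and càdlàg.

**Assumption (N).** $\gamma_t=\int y^2Q_t(dy)$ is càdlàg, and $\int y^8Q_t(dy)$ is locally bounded.

**Assumption (P).** $1/c_t$ and $1/\gamma_t$ are locally bounded.

The first two assumptions are those of [7]. Assumption (L) of that paper consists of (P) together with a moment bound on the increments of $c$ and $\gamma$.

### 2.2. Pre-averaging

The weight function $g$ is continuous and piecewise $C^1$, with a piecewise Lipschitz derivative. It vanishes outside $(0,1)$ and is not identically zero. For $f,f_1,f_2\in\{g,g'\}$, put

$$\phi(f|t)=\int f(s-t)f(s)\,ds,\qquad \phi(f)=\phi(f|0),\qquad \Phi(f_1,f_2)=\int_0^1\phi(f_1|t)\phi(f_2|t)\,dt.$$

Let $\Psi$ be the positive root of $3\Phi(g',g')\Psi^2+2\Phi(g,g')\Psi=\Phi(g,g)$, and set

$$\alpha(g)=\frac{\Phi(g,g)+2\Phi(g,g')\Psi+\Phi(g',g')\Psi^2}{2\phi(g)^2\sqrt\Psi}=\frac{2\big(\Phi(g,g)+\Phi(g,g')\Psi\big)}{3\phi(g)^2\sqrt\Psi}. \tag{2.1}$$

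The root $\Psi$ is the constant in (3.8) of [7]. Inserting its value in the last expression gives (3.5) of [7].

For a window $k\ge2$ and $j,d\in\mathbb Z$, write $g_j=g(j/k)$, $h_j=g_j-g_{j-1}$, and

$$G_k(d)=\sum_jg_jg_{j-d},\qquad H_k(d)=\sum_jh_jh_{j-d},\qquad \phi_k=G_k(0),\qquad \phi_k'=H_k(0),$$

$$\Phi_k=\sum_{d\ge0}G_k(d)^2,\qquad \Phi_k'=\sum_{d\ge0}G_k(d)H_k(d),\qquad \Phi_k''=\sum_{d\ge0}H_k(d)^2.$$

We abbreviate $\beta=\Phi_k/\phi_k^2$, $\beta'=\Phi'_k/(\phi_k\phi_k')$ and $\beta''=\Phi_k''/\phi_k'^2$. With $\Delta_i^nZ=Z_{i\Delta_n}-Z_{(i-1)\Delta_n}$, define

$$\overline Z_i=\sum_{j=1}^{k-1}g_j\,\Delta^n_{i+j}Z,\qquad \widehat Z_i=\sum_{j=1}^kh_j^2\,(\Delta^n_{i+j-1}Z)^2.$$

The estimators are sums of the variables

$$\begin{aligned}\xi(k)_i&=\frac1{\phi_k}\Big(\overline Z_i^2-\frac12\widehat Z_i\Big),\\ \psi(k)_i&=\frac1{\phi_k^2}\Big(\frac43\beta\,\overline Z_i^4+4(\beta'-\beta)\overline Z_i^2\widehat Z_i+(\beta-2\beta'+\beta'')\widehat Z_i^2\Big).\end{aligned} \tag{2.2}$$

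Both are set to $0$ for the finitely many $k$ with $\phi_k=0$.

## 3. Adaptive estimation

We recall the construction of [7]. Fix $a\in(0,1)$ and integers $l_n,k_n$ such that

$$l_n\Delta_n\to0,\qquad l_n\Delta_n^{3/4}\to\infty,\qquad k_n\asymp\Delta_n^{-1/2}. \tag{3.1}$$

Throughout, $n$ is large. Put $l_n'=[al_n]$ and $L_n=[T/(l_n\Delta_n)]$. The blocks have end points $u_r=rl_n$ for $0\le r<L_n$, and $u_{L_n}=N_n$.

*(1) The windows.* For $2\le r\le L_n$, the preliminary estimators are

$$\widehat c_r=\frac1{l_n'\Delta_n}\sum_{i=u_{r-1}-l_n'-k_n+1}^{u_{r-1}-k_n}\xi(k_n)_i,\qquad \widehat\gamma_r=\frac1{2l_n'}\sum_{i=u_{r-1}-l'_n+1}^{u_{r-1}}(\Delta_i^nZ)^2.$$

Let $\widehat\theta_r=\sqrt{\widehat\gamma_r/(\Psi\widehat c_r)}$ if $\widehat c_r>0$, and $\widehat\theta_r=1$ otherwise. The windows are

$$k_{n,1}=k_n,\qquad k_{n,r}=\Big[2\vee\Big(\frac{l_n}2\wedge\frac{\widehat\theta_r}{\sqrt{\Delta_n}}\Big)\Big]\quad(r\ge2).$$

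*(2) The estimators.* For $r<L_n$, let $J_r=u_r$ and $a_r=1$. For $r=L_n$, let $J_r=N_n-k_{n,r}+1$ and $a_r=1+k_{n,r}/(J_r-u_{r-1})$. Then

$$\widehat C^n_T=\sum_{r=1}^{L_n}a_r\sum_{i=u_{r-1}+1}^{J_r}\xi(k_{n,r})_i,\qquad \widehat V^n_T=\sum_{r=1}^{L_n}a_r\sum_{i=u_{r-1}+1}^{J_r}\psi(k_{n,r})_i. \tag{3.2}$$

These are exactly the statistics (4.9) and (4.10) of [7].

**Theorem 3.1.** *Assume (H), (N), (P) and (3.1). Then $\Delta_n^{-1/4}(\widehat C^n_T-C_T)$ converges $\mathcal F$-stably in law to a variable which, conditionally on $\mathcal F$, is centered Gaussian with variance*

$$V=8\alpha(g)\int_0^T\sqrt{c_s^3\gamma_s}\,ds. \tag{3.3}$$

*Moreover $\Delta_n^{-1/2}\widehat V^n_T\to V$ in probability, and $(\widehat C^n_T-C_T)/\sqrt{\widehat V^n_T}$ converges stably in law to a standard normal variable independent of $\mathcal F$.*

**Remark 3.2.** This contains Theorem 4.1 of [7], which assumes (L) in place of (P), and $l_n\asymp\Delta_n^{-w}$ with $5/6<w<1$. Condition (3.1) allows $3/4<w<1$. Since (L) is not needed, $\sigma$ and $\gamma$ may have fixed times of discontinuity.

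**Remark 3.3.** We use (P) to remove the drift and to standardize the noise, as well as to bound the windows. The argument therefore does not cover the non-adaptive theorem of [6] when $c$ or $\gamma$ may vanish.

## 4. Conclusion

Under (H), (N), (P) and (3.1), the limit theory of adaptive pre-averaging follows from second moment calculations on a single block, together with Burkholder's inequality. The lower bound on $l_n$ has two uses: it makes the edge effects negligible, and it makes the preliminary estimators uniformly consistent. We do not claim that this bound is sharp.

## Appendix. The proof

Stable convergence of variables $U_n$ to the limit in Theorem 3.1 is equivalent to

$$\mathbb E(\zeta e^{\mathrm iyU_n})\to\mathbb E(\zeta e^{-y^2V/2})\quad\text{for all }y\in\mathbb R\text{ and all bounded }\mathcal F\text{-measurable }\zeta. \tag{A.1}$$

This property extends to integrable $\zeta$, so it is preserved by equivalent changes of measure. It holds jointly with any convergence in probability. As $V>0$, the last claim of the theorem follows from the first two.

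We may strengthen the assumptions as follows.

**Assumption (S).** (H) and (N) hold. On $[0,T+1]$ we have $b=0$, and $c$, $1/c$, $\gamma$, $1/\gamma$ and $\int y^8Q_t(dy)$ are bounded by a constant $K_0$.

Indeed, take stopping times $\tau_j\uparrow\infty$ such that $b$ and these five processes are bounded on $[0,\tau_j)$. Replace $(b_t,\sigma_t,Q_t)$ by $(0,1,\mathcal N(0,1))$ for $\tau_j\le t\le T+1$. This changes nothing on $\{\tau_j>T+1\}$, whose probability tends to $1$, so we may assume boundedness. Then $b/\sigma$ is bounded, and Girsanov's theorem removes the drift. The density is $\mathcal F^{(0)}$-measurable, so the conditional law of the noise is unchanged.

We assume (S) from now on, and write $\Delta,l,l',L,N$ without the index $n$. We put $Y^n_m=Y_{m\Delta}$ and $\gamma^n_m=\gamma_{m\Delta}$. The norm of $\mathbb L^\nu(\mathbb P)$ is $\|\cdot\|_\nu$. Constants $K$ do not depend on $n$ or on the block or index considered, and $O(\delta)$ denotes a variable bounded in absolute value by $K\delta$.

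### A.1. Preliminaries

We have $|g_j|\le K$ and $|h_j|\le K/k$. Moreover, as $k\to\infty$,

$$\frac{\phi_k}k\to\phi(g),\quad k\phi_k'\to\phi(g'),\quad \frac{\Phi_k}{k^3}\to\Phi(g,g),\quad \frac{\Phi_k'}k\to\Phi(g,g'),\quad k\Phi''_k\to\Phi(g',g'). \tag{A.2}$$

To see this, consider the step functions equal to $g_j$ and to $kh_j$ on $((j-1)/k,j/k]$. They converge in $\mathbb L^2(\mathbb R)$ to $g$ and $g'$, so their autocorrelations converge uniformly to the continuous functions $\phi(g|\cdot)$ and $\phi(g'|\cdot)$. At $d/k$ these autocorrelations equal $G_k(d)/k$ and $kH_k(d)$, and (A.2) follows by Riemann summation.

Let $\mathcal F_t=\mathcal F^{(0)}_t\vee\sigma(Y_s:s\le t)$. Since $Q$ is adapted, the conditional expectation given $\mathcal F^{(0)}$ of a bounded $\mathcal F_t$-measurable variable is $\mathcal F^{(0)}_t$-measurable. Hence $W$ is an $(\mathcal F_t)$-Brownian motion. We reveal signal and noise alternately, by setting

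$$\begin{aligned}\mathcal H_{2m-1}&=\mathcal F^{(0)}_{m\Delta}\vee\sigma(Y_s:s<m\Delta),& x_{2m-1}&=\Delta^n_mX/\sqrt\Delta,& e_{2m-1}&=\Delta^n_mW/\sqrt\Delta,\\ \mathcal H_{2m}&=\mathcal F_{m\Delta},& x_{2m}&=Y^n_m,& e_{2m}&=Y^n_m/\sqrt{\gamma^n_m}.\end{aligned}$$

Both $(x_p)$ and $(e_p)$ are $(\mathcal H_p)$-martingale differences, bounded in $\mathbb L^8$, and $\mathbb E(e_p^2\mid\mathcal H_{p-1})=1$. Conditioning on the past of the largest index shows that

$$\text{given }\mathcal F_{u\Delta},\text{ the products }e_pe_q\ (2u<p<q)\text{ are centered and orthonormal.} \tag{A.3}$$

For any martingale differences $z_p$, the Burkholder and Minkowski inequalities give

$$\Big\|\sum_pz_p\Big\|_\nu^2\le K\sum_p\|z_p\|_\nu^2,\qquad 2\le\nu\le8. \tag{A.4}$$

**Lemma A.1.** *Let $R_m=\frac12\big((\Delta^n_mZ)^2-\gamma^n_m-\gamma^n_{m-1}\big)$. If $(u+j)\Delta\le T+1$ and the weights $w_m\in[-1,1]$ are $\mathcal F_{u\Delta}$-measurable, then $\|\sum_{m=u+1}^{u+j}w_mR_m\|_2\le K\sqrt j$.*

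**Proof.** We have

$$2R_m=\big((Y^n_m)^2-\gamma^n_m\big)+\big((Y^n_{m-1})^2-\gamma^n_{m-1}\big)-2Y^n_mY^n_{m-1}+\Delta^n_mX\,(\Delta^n_mX+2\Delta^n_mY).$$

Apart from the single term $(Y^n_u)^2-\gamma^n_u$, each of the first three parts gives a martingale sum, to which (A.4) applies. The last part contributes at most $Kj\sqrt\Delta\le K\sqrt j$. □

### A.2. Estimates on one block

Fix $A$ so large that $k_n\sqrt\Delta\in[1/A,A]$, and that $\sqrt{y/(\Psi z)}\in[2/A,A]$ for all $y,z\in[1/(2K_0),2K_0]$. Put $\kappa=A/\sqrt\Delta$. By (3.1),

$$Ll\Delta\le T,\qquad l\Delta\to0,\qquad \kappa/l\to0,\qquad L\Delta^{1/4}\to0,\qquad L\kappa/l\to0. \tag{A.5}$$

A *block* is a triple $(u,v,k)$ with the following properties. The integers $0\le u<v\le N$ are non-random, with $3\kappa\le v-u\le2l$. The window $k$ is $\mathcal F_{u\Delta}$-measurable, with $1/A\le k\sqrt\Delta\le A$.

In this subsection we fix a block, and write $\xi_i=\xi(k)_i$, $\psi_i=\psi(k)_i$ and $I=\{u+1,\dots,v-k+1\}$. All coefficients below are $\mathcal F_{u\Delta}$-measurable and have non-random bounds. Thus the randomness of $k$ does not affect the use of (A.3) or (A.4).

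Summation by parts in the noise gives

$$\overline Z_i=\sum_pf_{ip}x_p,\qquad f_{i,2m-1}=\sqrt\Delta\,g_{m-i},\qquad f_{i,2m}=-h_{m-i+1}.$$

Here $|f_{ip}|\le K\sqrt\Delta$, and $f_{ip}=0$ unless $2i\le p\le2(i+k-1)$. By (A.2), the three coefficients of the polynomial $\psi_i$ in (2.2) are $O(\sqrt\Delta)$. Using (A.4) for the first bound below, we get for $u<i\le v$

$$\|\overline Z_i\|_8\le K\Delta^{1/4},\qquad\|\widehat Z_i\|_2\le K\sqrt\Delta,\qquad\|\xi_i\|_2\le K\Delta,\qquad\|\psi_i\|_1\le K\Delta^{3/2}. \tag{A.6}$$

Define the bilinear form

$$B(y,z)=\sum_{2u<p<q\le2v}\Gamma_{pq}\,y_pz_q,\qquad \Gamma_{pq}=\frac2{\phi_k}\sum_{i\in I}f_{ip}f_{iq}.$$

At most $k$ terms contribute to $\Gamma_{pq}$, so $|\Gamma_{pq}|\le K\Delta\,1_{\{|p-q|\le2\kappa\}}$. Let $y$ and $z$ be $(\mathcal H_p)$-martingale differences. Apply (A.4) to the sum over $q$ with $\nu=4$, then Hölder's inequality, then (A.4) to the sum over $p$ with $\nu=8$. This gives

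$$\|B(y,z)\|_4\le K(l\Delta^{3/2})^{1/2}\max_{2u<p\le2v}\|y_p\|_8\max_{2u<p\le2v}\|z_p\|_8. \tag{A.7}$$

**Lemma A.2.** *We have $\big\|\sum_{i\in I}\xi_i-(C_{v\Delta}-C_{u\Delta})-B(x,x)\big\|_2\le K\sqrt\Delta$.*

**Proof.** The form $B(x,x)$ is the off-diagonal part of $\sum_{i\in I}\overline Z_i^2/\phi_k$. Hence, with $D_m=(Y^n_m)^2-\frac12(\Delta^n_mZ)^2$,

$$\sum_{i\in I}\xi_i-B(x,x)=\sum_{m=u+1}^v\big(\lambda_m(\Delta^n_mX)^2+\mu_mD_m\big),$$

where $\lambda_m=\sum_{i\in I}g_{m-i}^2/\phi_k$ and $\mu_m=\sum_{i\in I}h_{m-i+1}^2/\phi_k$.

We have $0\le\lambda_m\le1$ and $0\le\mu_m\le\phi_k'/\phi_k\le K\Delta$. The upper values $1$ and $\phi_k'/\phi_k$ are attained when $u+\kappa\le m\le v-\kappa$. Replacing $\lambda_m$ and $\mu_m$ by these values for every $m$ thus costs at most $K\kappa\Delta\le K\sqrt\Delta$ in $\mathbb L^2$.

The variables $(\Delta^n_mX)^2-\Delta^n_mC$ are martingale differences with $\mathbb L^2$ norm at most $K\Delta$, so their sum has norm at most $K\Delta\sqrt l$. Finally,

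$$D_m=\big((Y^n_m)^2-\gamma^n_m\big)-R_m+\tfrac12(\gamma^n_m-\gamma^n_{m-1}).$$

The last term telescopes, so (A.4) and Lemma A.1 give $\|\sum_mD_m\|_2\le K\sqrt l$. We conclude because $\Delta\sqrt l\le K\sqrt\Delta$. □

We now freeze the coefficients at the start of the block. Put $s_p=\sigma_{u\Delta}$ for odd $p$, $s_p=\sqrt{\gamma_{u\Delta}}$ for even $p$, and $x_p'=s_pe_p$ for $p>2u$. Let

$$\omega=\Big\|\sup_{u\Delta\le t\le(u+3l)\Delta}\big(|\sigma_t-\sigma_{u\Delta}|+|\gamma_t-\gamma_{u\Delta}|\big)\Big\|_8\le K.$$

The $x_p-x_p'$ are martingale differences, and

$$\|x_p-x_p'\|_8\le K\omega,\qquad 2u<p\le2(u+3l). \tag{A.8}$$

For odd $p$ this is the Burkholder–Davis–Gundy inequality. For even $p$ it follows from $\mathbb E(e_p^8\mid\mathcal F^{(0)})\le K$.

The frozen pre-averages $\overline Z'_i=\sum_pf_{ip}x_p'$ have the conditional covariances

$$\sum_pf_{ip}f_{i'p}s_p^2=\rho(i-i'),\qquad \rho(d)=c_{u\Delta}\Delta\,G_k(d)+\gamma_{u\Delta}H_k(d).$$

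The function $\rho$ is even, is $O(\sqrt\Delta)$, and vanishes for $|d|\ge k$. The next two lemmas both involve the bounded variable

$$\Lambda=\frac4{\Delta^{3/2}\phi_k^2}\sum_{d\ge0}\rho(d)^2=\frac{4\big(c_{u\Delta}^2\Delta^2\Phi_k+2c_{u\Delta}\gamma_{u\Delta}\Delta\Phi_k'+\gamma_{u\Delta}^2\Phi_k''\big)}{\Delta^{3/2}\phi_k^2}. \tag{A.9}$$

**Lemma A.3.** *The variable $\eta=\Delta^{-1/4}B(x',x')$ satisfies*

$$\|\eta\|_4^2\le Kl\Delta,\qquad \mathbb E(\eta^2\mid\mathcal F_{u\Delta})=(v-u)\Delta\Lambda+O(\sqrt\Delta)\le Kl\Delta.$$

**Proof.** The first bound follows from (A.7). By (A.3),

$$\mathbb E\big(B(x',x')^2\mid\mathcal F_{u\Delta}\big)=\sum_{p<q}\Gamma_{pq}^2s_p^2s_q^2=\frac2{\phi_k^2}\sum_{i,i'\in I}\rho(i-i')^2-\frac12\sum_p\Gamma_{pp}^2s_p^4.$$

The last sum is $O(l\Delta^2)$, hence $O(\Delta)$. Each difference $d$ with $|d|<k$ occurs $v-u+O(\kappa)$ times in $I\times I$. Therefore

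$$\sum_{i,i'\in I}\rho(i-i')^2=2(v-u)\sum_{d\ge0}\rho(d)^2+O(\kappa^2\Delta+l\Delta).$$

This remainder is $O(1)$, and $\phi_k^{-2}=O(\Delta)$. Dividing by $\sqrt\Delta$ gives the result. □

**Lemma A.4.** *We have $\big\|\Delta^{-1/2}\sum_{i=u+1}^v\psi_i-(v-u)\Delta\Lambda\big\|_1\le Kl\Delta\big(\omega+\sqrt{\kappa/l}\big)$.*

**Proof.** Write $\rho_c=c_{u\Delta}\Delta\phi_k$ and $\rho_\gamma=\gamma_{u\Delta}\phi_k'$, so that $\rho(0)=\rho_c+\rho_\gamma$. Let $\psi_i'$ be $\psi_i$ with $(\overline Z_i,\widehat Z_i)$ replaced by $(\overline Z_i',2\rho_\gamma)$. By (A.4), (A.8) and Lemma A.1,

$$\|\overline Z_i'\|_8\le K\Delta^{1/4},\qquad\|\overline Z_i-\overline Z_i'\|_8\le K\Delta^{1/4}\omega,\qquad\|\widehat Z_i-2\rho_\gamma\|_2\le K\sqrt\Delta\,(\omega+\Delta^{1/4}).$$

Hölder's inequality then gives $\|\psi_i'\|_2\le K\Delta^{3/2}$ and $\|\psi_i-\psi_i'\|_1\le K\Delta^{3/2}(\omega+\Delta^{1/4})$.

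Next we compute $\overline\psi_i=\mathbb E(\psi_i'\mid\mathcal F_{(i-1)\Delta})$. With $t_p=f_{ip}s_p$,

$$(\overline Z_i')^2=\rho(0)+\sum_pt_p^2(e_p^2-1)+2\sum_{p<q}t_pt_qe_pe_q.$$

Both random sums are centered given $\mathcal F_{(i-1)\Delta}$. The first has $\mathbb L^2$ norm at most $K\Delta^{3/4}$, by (A.4). By (A.3), the last term has conditional variance $4\sum_{p<q}t_p^2t_q^2=2\rho(0)^2+O(\Delta^{3/2})$. Thus $(\overline Z_i')^2$ has conditional mean $\rho(0)$. By Cauchy–Schwarz, $(\overline Z_i')^4$ has conditional mean $3\rho(0)^2$, up to an error of $\mathbb L^1$ norm at most $K\Delta^{5/4}$. Since

$$\begin{aligned}4\beta\rho(0)^2+8(\beta'-\beta)\rho(0)\rho_\gamma+4(\beta-2\beta'+\beta'')\rho_\gamma^2&=4(\beta\rho_c^2+2\beta'\rho_c\rho_\gamma+\beta''\rho_\gamma^2)\\&=\phi_k^2\Delta^{3/2}\Lambda,\end{aligned}$$

we obtain $\|\overline\psi_i-\Delta^{3/2}\Lambda\|_1\le K\Delta^{7/4}$.

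Finally, $\psi_i'-\overline\psi_i$ and $\psi'_{i'}-\overline\psi_{i'}$ are orthogonal when $|i-i'|\ge\kappa$. The sum of these variables over the block therefore has $\mathbb L^2$ norm at most $K\sqrt{l\kappa}\,\Delta^{3/2}$. Adding the three errors and using $\Delta^{1/4}\le K\sqrt{\kappa/l}$ proves the lemma. □

### A.3. The adaptive windows

Let $k_r^*$ be the integer in $[1/(A\sqrt\Delta),\kappa]$ nearest to $k_{n,r}$. It depends only on the observations up to time $u_{r-1}\Delta$, so $(u_{r-1},u_r,k_r^*)$ is a block. We denote the objects attached to it by $B_r,\omega_r,\Lambda_r,\eta_r$, and put $V_n=\sum_{r=1}^L(u_r-u_{r-1})\Delta\Lambda_r$.

**Lemma A.5.** *With probability tending to one, $k_r^*=k_{n,r}$ for all $r$. Moreover $l\Delta\sum_r\omega_r\to0$, and $V_n\to V$ in $\mathbb L^1$.*

**Proof.** Let $r\ge2$. The sum defining $\widehat c_r$ is the one in Lemma A.2, for the block $(u,v,k_n)$ with $u=u_{r-1}-l'-k_n$ and $v=u_{r-1}-1$. Let $\overline c_r$ be the average of $c$ over $[u\Delta,(u+l')\Delta]$. Let $\overline\gamma_r$ be the average of $\frac12(\gamma^n_m+\gamma^n_{m-1})$ over $u_{r-1}-l'<m\le u_{r-1}$. By Lemma A.2, (A.7) and Lemma A.1,

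$$\|\widehat c_r-\overline c_r\|_2\le K\frac{\sqrt\Delta+(l\Delta^{3/2})^{1/2}}{l\Delta}\le K\sqrt{\kappa/l},\qquad \|\widehat\gamma_r-\overline\gamma_r\|_2\le\frac K{\sqrt l}.$$

Summing the squares over $r$ and using $L\kappa/l\to0$, we find that

$$\max_{2\le r\le L}\big(|\widehat c_r-\overline c_r|+|\widehat\gamma_r-\overline\gamma_r|\big)\to0\quad\text{in probability.}$$

Now $\overline c_r$ and $\overline\gamma_r$ lie in $[1/K_0,K_0]$. So with probability tending to one, all $\widehat\theta_r$ lie in $[2/A,A]$. On that event $k_r^*=k_{n,r}=[\widehat\theta_r/\sqrt\Delta]$ for all $r\ge2$, while $k_1^*=k_n$ always.

Càdlàg paths have countably many jumps. By Fubini's theorem, for almost every $t\in(0,T)$ both $\sigma$ and $\gamma$ are almost surely continuous at $t$. Fix such a $t$, and let $r=r_n(t)$ satisfy $u_{r-1}\Delta<t\le u_r\Delta$. Then $\omega_r\to0$ by bounded convergence. Also $\overline c_r\to c_t$ and $\overline\gamma_r\to\gamma_t$, so $k^*_r\sqrt\Delta\to\theta_t=\sqrt{\gamma_t/(\Psi c_t)}$ in probability. By (A.2), (A.9) and (2.1),

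$$\Lambda_r\to\frac4{\phi(g)^2}\Big(\Phi(g,g)\theta_tc_t^2+2\Phi(g,g')\frac{c_t\gamma_t}{\theta_t}+\Phi(g',g')\frac{\gamma_t^2}{\theta_t^3}\Big)=8\alpha(g)\sqrt{c_t^3\gamma_t}$$

in probability. Both $\omega_r$ and $\Lambda_r$ are bounded, so integration in $t$ gives the last two claims. □

### A.4. Proof of Theorem 3.1

By Lemma A.5, we may replace $k_{n,r}$ by $k_r^*$ throughout (3.2). Then $0\le a_L-1\le K\kappa/l$.

**(1) The variance estimator.** By (A.6), the last block contributes at most $Kl\Delta$ in $\mathbb L^1$ to each of $\Delta^{-1/2}\widehat V^n_T$ and $V_n$. Lemma A.4 applies to the other blocks, so

$$\|\Delta^{-1/2}\widehat V^n_T-V_n\|_1\le K\Big(l\Delta+l\Delta\sum_r\omega_r+\sqrt{\kappa/l}\Big)\to0.$$

Hence $\Delta^{-1/2}\widehat V^n_T\to V$ in probability.

**(2) Reduction to a martingale.** For $r<L$, the $r$th term of $\widehat C^n_T$ differs from the sum in Lemma A.2 by fewer than $\kappa$ summands. For $r=L$, it differs only by the factor $a_L$. By (A.6), either difference is at most $K\kappa\Delta$ in $\mathbb L^2$. Since $C_T-C_{N\Delta}=O(\Delta)$, we get

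$$\Big\|\widehat C^n_T-C_T-\sum_rB_r(x,x)\Big\|_2\le KL\sqrt\Delta=o(\Delta^{1/4}).$$

With $x'$ frozen at the start of the $r$th block, the variables

$$B_r(x,x)-\Delta^{1/4}\eta_r=B_r(x-x',x)+B_r(x',x-x')$$

are martingale differences for $(\mathcal F_{u_r\Delta})$. By (A.7) and (A.8), their sum has second moment at most $Kl\Delta^{3/2}\sum_r\omega_r^2=o(\sqrt\Delta)$. It therefore remains to prove (A.1) for $U_n=\sum_r\eta_r$.

Lemma A.3 gives $\sum_r\mathbb E(\eta_r^4)\le KL(l\Delta)^2\to0$. So $\sum_r\eta_r^2$ differs from $\sum_r\mathbb E(\eta_r^2\mid\mathcal F_{u_{r-1}\Delta})=V_n+O(L\sqrt\Delta)$ by a martingale sum that tends to $0$ in $\mathbb L^2$. Also $\sum_r\mathbb E|\eta_r|^3\le KL(l\Delta)^{3/2}$. Thus, in probability,

$$\sum_r\eta_r^2\to V,\qquad \sum_r|\eta_r|^3\to0. \tag{A.10}$$

**(3) McLeish's product.** Fix $y\in\mathbb R$, on which $K$ may now depend. Let $\Pi_0=1$ and $\Pi_r=\prod_{j\le r}(1+\mathrm iy\eta_j)$. By Lemma A.3 and successive conditioning,

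$$\mathbb E|\Pi_r|^2\le(1+Kl\Delta)^L\le K.$$

We claim that $\Pi_L\to1$ weakly in $\mathbb L^2(\mathbb P)$.

Split $\eta_r=\eta_r^W+\eta_r^Y$, where $\eta_r^W$ collects the products $e_pe_q$ with $p$ and $q$ both odd. Then

$$\Pi_L-1=\mathrm iy(S^W+S^Y),\qquad S^W=\sum_r\Pi_{r-1}\eta_r^W,\qquad S^Y=\sum_r\Pi_{r-1}\eta_r^Y.$$

By (A.3) and Lemma A.3, each sum has orthogonal terms with squared norm at most $Kl\Delta$. Both sums are thus bounded in $\mathbb L^2$, and any bounded number of their terms is negligible. It suffices to test each sum against a spanning family, and to find that all but boundedly many terms vanish.

*The sum $S^Y$.* Take $\zeta\in\mathbb L^2$ measurable with respect to $\mathcal F^{(0)}\vee\sigma(Y_{t_1},\dots,Y_{t_d})$ for some finite set of times. Such variables are dense in $\mathbb L^2$. Suppose that no $t_j$ lies in $(u_{r-1}\Delta,u_r\Delta]$. Each term of $\zeta\Pi_{r-1}\eta_r^Y$ contains a factor $e_{2m}$, and its other factors are measurable with respect to $\mathcal F^{(0)}\vee\sigma(Y_s:s\ne m\Delta)$. Given this $\sigma$-field, $e_{2m}$ is centered. Hence $\mathbb E(\zeta\Pi_{r-1}\eta_r^Y)=0$ for all but at most $d$ values of $r$.

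*The sum $S^W$.* This sum lies in the closed span of the variables $\zeta=z(W_t-W_s)$, with $s<t$ and $z\in\mathbb L^2(\mathcal F_s)$. So we need only test against these. Suppose that neither $s$ nor $t$ lies in $(u_{r-1}\Delta,u_r\Delta)$. Then $\mathbb E(\zeta\Pi_{r-1}\eta^W_r)=0$, in each of the three possible cases.

- If $t\le u_{r-1}\Delta$, condition on $\mathcal F_{u_{r-1}\Delta}$ and use (A.3).
- If $u_r\Delta\le s$, condition on $\mathcal F_s$.
- If $s\le u_{r-1}\Delta$ and $u_r\Delta\le t$, condition on $\mathcal F_{u_{r-1}\Delta}$. The variables $e_p$, $e_q$ and $W_t-W_{u_{r-1}\Delta}$ are centered, jointly Gaussian and independent of this $\sigma$-field. Both $e_pe_q$ and $e_pe_q(W_t-W_{u_{r-1}\Delta})$ therefore have conditional mean zero.

This proves the claim.

**(4) End of the proof.** Put $\Xi_n=e^{\mathrm iyU_n}/\Pi_L$, so that $|\Xi_n|\le1$. For real $z$ with $|z|\le1/2$, we have $e^{\mathrm iz}/(1+\mathrm iz)=\exp(-z^2/2+O(|z|^3))$. By (A.10), $\Xi_n\to e^{-y^2V/2}$ in probability, hence in $\mathbb L^2$. For bounded $\zeta$, step (3) now gives

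$$\mathbb E(\zeta e^{\mathrm iyU_n})=\mathbb E(\zeta\,\Xi_n\Pi_L)=\mathbb E(\zeta e^{-y^2V/2}\,\Pi_L)+o(1)\to\mathbb E(\zeta e^{-y^2V/2}).$$

This is (A.1), and the theorem is proved. □
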